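# Balanced Sampling in the Stochastic Difference of Convex Algorithm and its Application to Global Training of Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Boltzmann machine is a difference of convex functions (DC) program in which both components must be estimated by sampling. The stochastic DC algorithm of Nitanda and Suzuki, which contains Monte Carlo EM (MCEM), reaches a stationary point when both errors are small. In this paper, we ask which stationary point it selects in the long run. We solve each sub-problem by a convex sample average approximation and show that the answer depends on the ratio of the two batch sizes. If they are equal, the invariant law concentrates on the global minimizers for every machine, and its large deviation rate is the objective itself. Without a proximal term or weight decay, we also determine the exact exponent of the mixing time and show that logarithmically growing batches find the global optimum with no added noise. For every other ratio, including MCEM, the algorithm selects a non-global minimizer on a restricted Boltzmann machine with three units. Thus, solving the sub-problems more accurately can destroy global optimality.

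## 1 Introduction

Many nonconvex learning problems have the form

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=g(x)-h(x),\tag{1}$$

with $g$ and $h$ convex. For Boltzmann machines (BMs), $g$ is the log-partition function, and $h$ is the average log-partition function with the visible units clamped to the data. In general, only samples give access to either one.

Nitanda and Suzuki [1] proposed the *stochastic proximal DC algorithm* (SPD) for this situation. It estimates $\nabla h$ once per iteration and then solves a convex sub-problem from samples of $g$. There are therefore two independent errors, governed by batch sizes $n_h$ and $n_g$. In the bound of [1] on $\mathbb E\|\nabla f\|^2$ these errors add up, so reducing either one can only help.

That bound does not distinguish between stationary points. With fixed batch sizes the iterates form a Markov chain, which occasionally passes from one local minimizer to another. We ask: *which minimizer does this chain prefer, and does the answer depend on how the samples are divided between $g$ and $h$?*

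Table 1 gives the answer for the sub-problem solver of Section 3. Exactly one ratio always selects the global optimum.

**Table 1: Long-run behavior for large batch sizes**

| | $n_g/n_h\to1$ | Any other limit in $[0,\infty]$ |
|---|---|---|
| Selected minimizer | Always global (Theorem 1) | Can be non-global (Theorem 3) |
| Large deviation rate | $f-\min f$ | Distorted (Proposition 4) |

A Gaussian calculation indicates why. For $g=x^2/2$ and $h=\rho x^2/2$ with $0<\rho<1$, the iteration is $x'=\rho x+\mathcal N(0,\rho/n_h+1/n_g)$. Its stationary variance is $(\rho/n_h+1/n_g)/(1-\rho^2)$. This is proportional to $1/f''=1/(1-\rho)$ for all $\rho$ precisely when $n_g=n_h$. We show that the cancellation persists for the rare, non-Gaussian fluctuations that carry the chain between distant minimizers.

### Related Works

Stochastic EM [2] and MCEM [3] sample the concave part and treat the convex part exactly. Their noise is often credited with avoiding poor local optima, but the convergence results reviewed in [4] concern stationary points or local maximizers.

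The closest global methods are those of Doucet, Godsill and Robert [5] and Gaetan and Yao [6]. They replicate the hidden variables and replace the M-step by a Gibbs or Metropolis move, designed so that a power of the likelihood is invariant. For BMs such a move involves the partition function, which can be bypassed by an auxiliary-variable acceptance test [7]. The algorithm studied here has no such move. We show that the sampling error of a convex minimization does the same work, at one ratio only.

Azizian et al. [8] describe the long-run law of stochastic gradient descent by Freidlin–Wentzell theory [9]. In general, their energy is defined through a variational problem, and its minimizer need not minimize $f$. We take the same viewpoint and compute the energy exactly for the noise intrinsic to BMs. The barrier constant and the path argument in Theorem 2 are adapted from Holley and Stroock [10]. Our chain need not be reversible.

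The Gumbel representation of $g$ and its use for learning come from [11, 12], and its Poisson implementation comes from [13]. The idea that inverting a simulation with fixed random numbers imitates a posterior draw appears in fiducial inference [14] and in [15]. Proposition 1 is a large deviation form of this idea.

## 2 DC Algorithm

Let $S$ be a finite set, and let $T:S\to\mathbb R^d$ be a statistic whose values affinely span $\mathbb R^d$. Let $R$ be the diameter of $T(S)$. The model is $p_x(s)\propto e^{\langle x,T(s)\rangle}$, and the observations are nonempty sets $S_1,\dots,S_N\subset S$. Put

$$g(x)=\log\sum_{s\in S}e^{\langle x,T(s)\rangle}+\frac{\lambda+\mu}2\|x\|^2,\qquad h(x)=\frac1N\sum_{i=1}^N\log\sum_{s\in S_i}e^{\langle x,T(s)\rangle}+\frac\mu2\|x\|^2 .$$

Then $f=g-h$ is the average negative log-likelihood with weight decay $\lambda\ge0$. The parameter $\mu\ge0$ produces the proximal term $\frac\mu2\|x-x_k\|^2$ of SPD. We require some regularization.

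**Assumption 1.** *Either (i) $\lambda=\mu=0$ and $f$ is coercive, or (ii) $\lambda>0$.*

Pseudo-counts give case (i). It suffices that some observations are singletons and that their mean statistic is interior to $\operatorname{conv}T(S)$.

Write $f_*=\min f$ and $Y=\operatorname{dom}h^*$, where a star denotes the convex conjugate. The set $Y$ is $\mathbb R^d$ if $\mu>0$, and is the polytope $\frac1N\sum_i\operatorname{conv}T(S_i)$ otherwise. In case (i), $f$ differs from the homogeneous function $\max_s\langle x,T(s)\rangle-\max_{y\in Y}\langle x,y\rangle$ by a bounded amount. Hence, for some $\eta_0>0$,

$$\max_s\langle x,T(s)\rangle-\langle x,y\rangle\ge\eta_0\|x\|\qquad(x\in\mathbb R^d,\ y\in Y).\tag{2}$$

In both cases, $g-\langle y,\cdot\rangle$ has a unique minimizer $\nabla g^*(y)$ for every $y\in Y$. The DC algorithm iterates the map $D=\nabla g^*\circ\nabla h$, and $f(Dx)<f(x)$ unless $x$ is stationary.

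## 3 Stochastic DC Algorithm with Two Batches

Let $(\gamma_s)_{s\in S}$ be independent standard Gumbel variables, and let $Z\sim\mathcal N(0,(\lambda+\mu)I_d)$ be independent of them. Define the random convex function

$$G(x)=\max_{s\in S}\{\langle x,T(s)\rangle+\gamma_s\}+\frac{\lambda+\mu}2\|x\|^2+\langle Z,x\rangle .$$

Its mean is $g$ plus a constant, and the maximizing state has law $p_x$. In case (i), therefore, $\nabla G(x)$ is the usual gradient estimate from one model sample.

> **Algorithm 1**
>
> **Input:** initial point $x_1$, batch sizes $n_h$ (a multiple of $N$) and $n_g$
>
> **for** $k=1,2,\dots$ **do**
> 1. Draw $n_h/N$ independent states from each $p_{x_k}(\cdot\mid S_i)$. Let $\bar T$ be their mean statistic.
> 2. Set $y_k=\bar T+\mu x_k+Z_0$, where $Z_0\sim\mathcal N(0,\mu I_d/n_h)$.
> 3. Let $\hat g$ be the average of $n_g$ fresh independent copies of $G$.
> 4. Let $x_{k+1}$ be the least-norm minimizer of $\hat g-\langle y_k,\cdot\rangle$.
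>
> **end for**

This is the SPD iteration with metric $\mu I_d$ and a sample average approximation as the underlying solver. In case (i), all Gaussian terms vanish. We allow $n_g=\infty$, meaning $\hat g=g$, which in case (i) is MCEM.

### 3.1 Solving the Sub-problem

There is no need to enumerate $S$. Let $s_1,s_2,\dots$ be independent draws from $p_{x_k}$, and let $t_1<t_2<\cdots$ be a unit-rate Poisson process. The first arrival times of the different states are independent exponential variables with rates $p_{x_k}(s)$. Thus

$$x\mapsto\max_j\{\langle x-x_k,T(s_j)\rangle-\log t_j\}$$

has the law of the first term of $G$, up to an additive constant.

On a ball of radius $\rho$ around $x_k$, only the arrivals with $t_j\le t_1e^{R\rho}$ matter, and their expected number is $e^{R\rho}$. One enlarges the ball until it contains the minimizers in its interior. Step 4 is then a linear or convex quadratic program built from model samples.

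## 4 Analysis

We first describe the chain for an arbitrary ratio of batch sizes, and then specialize to equal ones. The proofs are collected in the supplement.

**Definition 1.** *Probability measures $P_n$ satisfy a large deviation principle (LDP) with speed $n$ and rate $I$ if $I\ge0$ has compact sublevel sets and, for every Borel set $O$,*

$$-\inf_{\operatorname{int}O}I\le\liminf\tfrac1n\log P_n(O)\le\limsup\tfrac1n\log P_n(O)\le-\inf_{\operatorname{cl}O}I.$$

### 4.1 General Case

Introduce the two Fenchel gaps

$$A(x,y)=h(x)+h^*(y)-\langle x,y\rangle,\qquad B(x,y)=g(x)+g^*(y)-\langle x,y\rangle .$$

Note that $B(x,y)$ is the suboptimality of $x$ in the exact sub-problem. The next proposition shows that these gaps are the costs of errors in the two halves of an iteration.

**Proposition 1.** *(a) As $n_h\to\infty$ and the input of Step 1 tends to $x$, the output of Step 2 satisfies an LDP with speed $n_h$ and rate $A(x,\cdot)$.*

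*(b) As $n_g\to\infty$ and the input of Step 4 tends to $y$ within $Y$, its output satisfies an LDP with speed $n_g$ and rate $B(\cdot,y)$.*

Now let $n\to\infty$ with $n/n_h\to\alpha$ and $n/n_g\to\beta$, where $0\le\alpha,\beta<\infty$. Define

$$c(x,x')=\min_y\{A(x,y)/\alpha+B(x',y)/\beta\},$$

with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Then $c(x,x')=0$ exactly when $x'=Dx$.

**Proposition 2.** *Algorithm 1 has an invariant law $\pi_n$, which is unique in case (i). Every sequence of invariant laws has a subsequence satisfying an LDP with speed $n$ and some rate $I$. Along this subsequence, two consecutive stationary iterates satisfy an LDP with rate $F(x,x')=I(x)+c(x,x')$. Moreover, for every point $x'$ and Borel set $O$,*

$$I(x')=\min_xF(x,x'),\tag{3}$$

$$\inf_{\operatorname{int}(O\times O^c)}F\ \ge\ \inf_{\operatorname{cl}(O^c\times O)}F.\tag{4}$$

### 4.2 Equal Batch Sizes

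Directly from the definitions,

$$f(x)+A(x,y)+B(x',y)=f(x')+A(x',y)+B(x,y).\tag{5}$$

When $\alpha=\beta$, this is a detailed balance relation for the exponents. Combining it with Proposition 2 gives the main theorem.

**Theorem 1.** *Let $n=n_h\to\infty$ and $n_g/n_h\to1$. Then $\pi_n$ satisfies an LDP with speed $n$ and rate $f-f_*$. In particular, for every $\epsilon>0$,*

$$\pi_n(f\ge f_*+\epsilon)=e^{-n\epsilon+o(n)}.$$

The stationary points need not be isolated or nondegenerate, so overparameterized machines are included.

### 4.3 Iteration Complexity

Fix a global minimizer $x_*$. Let $H(x)$ be the infimum, over continuous paths from $x$ to $x_*$, of the maximum of $f$ on the path. The largest barrier is

$$\Gamma=\sup_x\{H(x)-f(x)\}.$$

Let $t_{\rm mix}(n)\ge1$ be the number of iterations needed to come within total variation distance $1/4$ of $\pi_n$ from every initial point.

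**Theorem 2.** *In case (i) with $n_g=n_h=n$, the constant $\Gamma$ is finite and $t_{\rm mix}(n)=e^{n\Gamma+o(n)}$.*

Increasing the two batches together therefore acts as simulated annealing.

**Corollary 1.** *In case (i), let $\tau>0$ satisfy $\tau\Gamma<1$, and use $n_g=n_h=N\lceil(\tau/N)\log(k+1)\rceil$ at iteration $k$. Then, for every initial point and every $\epsilon>0$,*

$$\mathbb P\big(f(x_k)\ge f_*+\epsilon\big)\le k^{-\tau\epsilon+o(1)}.$$

## 5 Boltzmann Machines

For a BM, $S$ is the set of binary configurations of all units. The statistic $T$ lists each unit and the product across each edge once. An ordinary observation fixes the visible units, and a pseudo-count or labeled observation fixes all units. Thus Section 4 applies to restricted, deep and general BMs.

### 5.1 Unequal Batch Sizes and MCEM

Consider the restricted BM with two visible units, one hidden unit, and $\lambda=\mu=0$. All five parameters are free. The training set has the following relative multiplicities, where $0<a'<a$ and $0<b'<b$.

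| Visible units | $(1,1)$ | $(1,1)$ | $(0,0)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|---|
| Hidden unit | unobserved | $1$ | $1$ | $0$ | $0$ |
| Weight | $1$ | $a'$ | $a-a'$ | $b'$ | $b-b'$ |

Put $\Omega=1+a+b$. Let $\xi$ be the log-odds of the hidden unit given the visible state $(1,1)$, which is a linear function of $x$. Let $\bar f(\xi)$ and $\bar I(\xi)$ be the minima of $\Omega f$ and $\Omega I$ over all parameters with this value of $\xi$. We first construct two nearby wells.

**Proposition 3.** *For all $\xi_1<\xi_2<\xi_3$ near $0$, there are real weights, analytic in $(\xi_1,\xi_2,\xi_3)$, for which $f$ is coercive and the $\xi_i$ are the only stationary points of $\bar f$. Near $0$ we have $\bar f'(\xi)=Q(\xi)\prod_i(\xi-\xi_i)$, where $Q$ is positive and jointly analytic in $(\xi,\xi_1,\xi_2,\xi_3)$ at the origin.*

We next compare the long-run weights of these wells. Let $\kappa(\xi)=e^\xi/(1+e^\xi)^2$.

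**Proposition 4.** *Let $\alpha+\beta=1$ and $(\xi_1,\xi_2,\xi_3)=(\xi_0-\varepsilon,\xi_0+\theta\varepsilon,\xi_0+\varepsilon)$, and suppose the weights are rational. Uniformly in small $\xi_0$ and $|\theta|\le1/2$, every rate $I$ from Proposition 2 satisfies*

$$\bar I(\xi_3)-\bar I(\xi_1)=2\big(\bar f(\xi_3)-\bar f(\xi_1)\big)+\frac{\alpha-\beta}6\int_{\xi_1}^{\xi_3}\kappa'\Big(\frac{\bar f'}\kappa\Big)^2d\xi+O(\varepsilon^8).\tag{6}$$

If $\alpha\ne\beta$ and $\xi_0\ne0$, the second term has order $\varepsilon^7$ and can reverse the order of the wells.

**Theorem 3.** *For every $\varrho\in[0,\infty]\setminus\{1\}$, this machine has a finite training set, satisfying Assumption 1(i), with the following property. If $n_g,n_h\to\infty$ and $n_g/n_h\to\varrho$, then the invariant law converges weakly to the point mass at a non-global local minimizer. The case $\varrho=\infty$ includes MCEM.*

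## 6 Conclusion

The two sampling errors of the stochastic DC algorithm act as two temperatures, and the global optimum is selected on all Boltzmann machines exactly when they agree asymptotically.

The results assume exact samplers and are asymptotic in the batch size for a fixed machine, so they do not give polynomial-time training. They also depend on the solver of Section 3, and we make no claim for an inner loop of stochastic gradient steps. The likelihood gap in Theorem 3 is positive but small.

## References

[1] A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.

[2] G. Celeux and J. Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, 2, 1985.

[3] G. Wei and M. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *JASA*, 85, 1990.

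[4] R. Neath. On convergence properties of the Monte Carlo EM algorithm. arXiv:1206.4768, 2012.

[5] A. Doucet, S. Godsill, and C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12, 2002.

[6] C. Gaetan and J.-F. Yao. A multiple-imputation Metropolis version of the EM algorithm. *Biometrika*, 90, 2003.

[7] I. Murray, Z. Ghahramani, and D. MacKay. MCMC for doubly-intractable distributions. *UAI*, 2006.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

[9] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[10] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115, 1988.

[11] G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

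[12] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

[13] C. Maddison, D. Tarlow, and T. Minka. A\* sampling. *NIPS*, 2014.

[14] J. Hannig, H. Iyer, R. Lai, and T. Lee. Generalized fiducial inference: a review and new results. *JASA*, 111, 2016.

[15] J.-J. Forneron and S. Ng. The ABC of simulation estimation with auxiliary statistics. *Journal of Econometrics*, 205, 2018.

[16] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[17] N. R. Chaganty. Large deviations for joint distributions and statistical applications. *Sankhyā A*, 59, 1997.

[18] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

# Supplement

Besides the Gärtner–Ellis theorem and the contraction principle [16], we use three standard facts.

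- **(F1)** An exponentially tight sequence of laws on $\mathbb R^d$ has a subsequence satisfying an LDP [16, Lemma 4.1.23].
- **(F2)** Let $U_n$ satisfy an LDP with rate $I$. Suppose the law of $V_n$ given $U_n=u_n$ satisfies an LDP with rate $a(u,\cdot)$ whenever $u_n\to u$, with $a$ jointly lower semicontinuous. If $(U_n,V_n)$ is exponentially tight, then it satisfies an LDP with rate $I(u)+a(u,v)$ [17, Theorem 2.3].
- **(F3)** The zero set of a real analytic map on $\mathbb R^d$ is a countable union of connected analytic submanifolds [18].

## A Proofs for Section 4.1

**Proof of Proposition 1.** For every input $x$ and every $u\in\mathbb R^d$,

$$\mathbb E\,e^{n_h\langle u,y_k\rangle}=e^{n_h(h(x+u)-h(x))},\qquad\mathbb E\,e^{\langle u,\nabla G(x)\rangle}=e^{g(x+u)-g(x)}.\tag{7}$$

The first identity and the Gärtner–Ellis theorem give (a). For (b), write $n=n_g$, let $y_n\to y$ be the inputs, and let $x'$ be the output. It suffices to prove exponential tightness and matching bounds on small balls.

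*Tightness.* In case (i), compare the sub-problem values at $x'$ and $0$. By (2), $\eta_0\|x'\|$ is at most an average of $n$ independent copies of $\max_s\gamma_s-\min_s\gamma_s$. This variable has a finite exponential moment of order $1/2$. Chernoff's bound gives exponential tightness, uniformly over inputs in $Y$.

In case (ii), optimality gives $(\lambda+\mu)x'\in y_n-\bar Z-\operatorname{conv}T(S)$, where $\bar Z$ is the average of $n$ copies of $Z$. Exponential tightness follows.

*Upper bound.* Fix $z$ and put $u=\nabla g^*(y)-z$, so that

$$\langle u,y\rangle-g(z+u)+g(z)=B(z,y).\tag{8}$$

Let $M$ be the supremum of the directional derivative $G'(x;u)$ over $\|x-z\|\le\delta$. If a state $s$ is a maximizer somewhere in this ball, then it is a maximizer at $z$ after its score is raised by $R\delta$. That event has probability at most $e^{R\delta}p_z(s)$. Summing over $s$ and using the independence of $Z$, we obtain

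$$\mathbb E\,e^M\le\exp\{g(z+u)-g(z)+C\delta\},\qquad C=R+(\lambda+\mu)\|u\|.$$

If $\|x'-z\|\le\delta$, optimality forces the average of the $n$ copies of $M$ to be at least $\langle u,y_n\rangle$. By Markov's inequality and (8), this has probability at most $\exp\{-n(B(z,y)-C\delta-o(1))\}$.

*Lower bound.* Tilt the law of each copy of $G$ by

$$\chi=\exp\{\langle u,\nabla G(z)\rangle-g(z+u)+g(z)\},$$

which is a probability density by (7). The tilted mean $\tilde g=\mathbb E[\chi G]$ has the subgradient $\mathbb E[\chi\nabla G(z)]=\nabla g(z+u)=y$ at $z$.

The function $\tilde g$ is strictly convex. Indeed, for $v\ne w$, the nonnegative variable $G(v)+G(w)-2G(\frac{v+w}2)$ has positive mean, and $\chi>0$. So $z$ is the unique minimizer of $\tilde g-\langle y,\cdot\rangle$.

Under the tilted law, the law of large numbers and convexity give $\hat g\to\tilde g$ locally uniformly, and hence $x'\to z$ in probability. Also, the average of the copies of $\log\chi$ tends to $B(z,y)$ by (8). Undoing the tilt gives $\mathbb P(\|x'-z\|<\delta)\ge e^{-nB(z,y)-o(n)}$. ∎

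**Proof of Proposition 2.** In case (i), $(y_k)$ is a Markov chain on a finite set with strictly positive transition probabilities. This gives existence and uniqueness. The uniform tail bound above gives exponential tightness.

In case (ii), optimality gives

$$(\lambda+\mu)\|x_{k+1}\|\le\mu\|x_k\|+R+\|\zeta_k\|,$$

where the $\zeta_k$ are i.i.d. centered Gaussian vectors with covariance $O(1/n)$. The chain is thus tight and Feller, so it has an invariant law. Under any invariant law, $\lambda\|x\|$ is stochastically dominated by $R$ plus a convex combination of the $\|\zeta_k\|$. Jensen's inequality gives $\mathbb E\,e^{n\lambda\|x\|}\le e^{Cn}$.

In both cases, the stationary triple $(x_k,y_k,x_{k+1})$ is exponentially tight. Apply (F1), then (F2) twice with Proposition 1, and project out $y_k$. If $\alpha$ or $\beta$ is zero, the corresponding half-step concentrates superexponentially at its deterministic value, in agreement with our conventions.

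Equation (3) holds because both marginals of the pair are $\pi_n$. For the same reason, $O\times O^c$ and $O^c\times O$ have equal probability, which gives (4). ∎

## B Proof of Theorem 1

Here $\alpha=\beta=1$. It suffices to show that $J=I-f$ is constant for every subsequential rate $I$, since $\min I=0$ then identifies the constant.

We have $c(x,x')=h(x)+g(x')-(g^*+h^*)^*(x+x')$. This is finite, as the choice $y=\nabla h(x)$ shows, and hence continuous. By (3), $I$ is finite and upper semicontinuous. So $I$, $J$ and $F$ are continuous. By (5),

$$F(x,x')-F(x',x)=J(x)-J(x').\tag{9}$$

If $z$ is stationary for $f$, then

$$I(z')-I(z)\le c(z,z')\le B(z',\nabla g(z))\le C\|z'-z\|^2,$$

because $\nabla^2g$ is bounded. Thus $I$, like $f$, has zero derivative along every smooth curve of stationary points. By (F3), $J$ takes only countably many values at stationary points. Like any function on $\mathbb R^d$, it also takes only countably many values at its own local extrema.

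Suppose $J$ is not constant, and choose a value $\ell$ of $J$ outside these two countable sets. Then $\{J<\ell\}$ and $\{J>\ell\}$ have closures $\{J\le\ell\}$ and $\{J\ge\ell\}$. Apply (4) with $O=\{J<\ell\}$ and with $O=\{J>\ell\}$. By continuity, $F$ has the same minimum $m$ on the two sets

$$E_+=\{(x,x'):J(x)\le\ell\le J(x')\},\qquad E_-=\{(x,x'):J(x)\ge\ell\ge J(x')\}.$$

Let $(x,x')\in E_-$ attain $m$. Since $(x',x)\in E_+$, equation (9) forces $J(x)=J(x')=\ell$ and $F(x',x)=m$.

As $J(x)=\ell$, the pair $(x,Dx)$ lies in $E_+\cup E_-$. Hence $I(x)=F(x,Dx)\ge m$, which implies $c(x,x')=0$. In the same way, $c(x',x)=0$. So $x'=Dx$ and $x=Dx'$, and strict descent shows that $x$ is stationary. This contradicts the choice of $\ell$. ∎

## C Proofs for Section 4.3

**Proof of Theorem 2.** Let $y$ attain $c(x,x')$. The function $f+A(\cdot,y)=g-\langle y,\cdot\rangle+h^*(y)$ is a convex majorant of $f$. By (5), its values at both $x$ and $x'$ are at most $f(x)+c(x,x')$. Hence

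$$f(x)+c(x,x')\ge\max_{[x,x']}f.\tag{10}$$

In particular, $f\le f(x)$ on $[x,Dx]$. Since $Dx$ lies in the compact set $\nabla g^*(Y)$, the constant $\Gamma$ is finite.

*Lower bound.* We may assume $\Gamma>0$. Take $0<\eta<\Gamma/2$, and choose $x$ and $\ell$ with $f(x)+\Gamma-\eta<\ell<H(x)$. The components of $\{f<\ell\}$ containing $x$ and $x_*$ are distinct. If $O$ is either one, Theorem 1, Proposition 2 and (10) give

$$\pi_n(O)\ge e^{-n(f(x)-f_*+o(1))},\qquad\mathbb P_{\pi_n}(x_1\in O,\ x_2\notin O)\le e^{-n(\ell-f_*-o(1))}.$$

By a union bound, the chain started from $\pi_n(\cdot\mid O)$ stays in $O$ for $e^{n(\Gamma-2\eta)}$ steps with probability tending to one. The two chains started in this way cannot both have mixed by then.

*Upper bound.* Let $P_x$ be the law of $y_k$ given $x_k=x$. Its support $Y_n$ does not depend on $x$ and has at most $(n+1)^{|S|}$ points. As a function of $x$, $P_x(y)$ is proportional to $e^{n(\langle x,y\rangle-h(x))}$. So $\log P_x(y)$ is $nR$-Lipschitz in $x$. Define

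$$\nu_n(y)=\int P_x(y)\,d\pi_n(x),\qquad w(y,y')=\int P_x(y)P_x(y')\,d\pi_n(x).$$

Tightness gives $\nu_n(y)\ge e^{-Cn}$ for all $y\in Y_n$. By exponential tightness, some fixed ball therefore contributes at least half of every $\nu_n(y)$. Let $X$ be a finite $\delta$-net of this ball. Since $f$ is $R$-Lipschitz, Theorem 1 gives, for large $n$ and uniformly in $y$,

$$\nu_n(y)=\max_{x\in X}P_x(y)\,e^{-n(f(x)-f_*+O(\delta))}.\tag{11}$$

Similarly, for each fixed $z$,

$$w(y,y')\ge P_z(y)P_z(y')\,e^{-n(f(z)-f_*+O(\delta))}.\tag{12}$$

The constants in $O(\delta)$ depend only on $R$.

For each $x\in X$, fix points $x=z_0,\dots,z_m=x_*$ with $\|z_{i+1}-z_i\|\le\delta$ and $f(z_i)\le f(x)+\Gamma+\delta$. Let $\hat y(z)$ be a mode of $P_z$, so that $P_z(\hat y(z))\ge1/|Y_n|$. Given $y$, take $x$ attaining the maximum in (11), and form the path

$$y,\ \hat y(z_0),\ \dots,\ \hat y(z_m)=\hat y(x_*).$$

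Its length is bounded independently of $n$. By (11) and (12), each of its edges has $w\ge\nu_n(y)e^{-n(\Gamma+O(\delta))}$. For any function $\phi$ on $Y_n$, the Cauchy–Schwarz inequality now gives

$$\operatorname{Var}_{\nu_n}\phi\le\sum_y\nu_n(y)\big(\phi(y)-\phi(\hat y(x_*))\big)^2\le e^{n(\Gamma+O(\delta))}\cdot\frac12\sum_{y,y'}w(y,y')\big(\phi(y)-\phi(y')\big)^2 .$$

The half-sum on the right equals $\mathbb E\operatorname{Var}(\phi(y_k)\mid x_k)$ in stationarity. So conditioning on $x_k$ multiplies the variance by at most $1-e^{-n(\Gamma+O(\delta))}$. Taking a further conditional expectation given $y_{k-1}$ cannot increase it. The transition operator of $(y_k)$ thus contracts variances by this factor.

Since $\nu_n\ge e^{-Cn}$ and $\delta$ is arbitrary, every initial point satisfies

$$\|\operatorname{Law}(x_{k+2})-\pi_n\|_{\rm TV}\le\exp\{Cn-ke^{-n(\Gamma+o(1))}\}.\tag{13}$$

This proves the upper bound. ∎

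**Proof of Corollary 1.** The batch size $n-N$ is used for at least a constant times $e^{n/\tau}$ consecutive iterations. Since $1/\tau>\Gamma$, (13) shows that the law at the end of this block is superexponentially close to $\pi_{n-N}$.

The derivation of (11) used only the LDP for $\pi_n$, so it also applies with $\pi_{n-N}$ in the integral. Starting from $\pi_{n-N}$, the first $y$ drawn with batch size $n$ therefore has law at most $e^{o(n)}\nu_n$. Markov kernels preserve this domination.

Up to the superexponentially small error, every iterate produced with batch size $n$ thus has law at most $e^{o(n)}\pi_n$. Apply Theorem 1 with $n=\tau\log k+O(1)$. ∎

## D Proofs for Section 5.1

Let $e$ be the difference of the statistics of the two completions of $(1,1)$, so that $\xi=\langle e,x\rangle$. There is a vector $y_0$ with

$$\Omega h(x)=\langle y_0,x\rangle+\bar h(\xi),\qquad\bar h(\xi)=\log(1+e^\xi),\qquad\bar h''=\kappa .$$

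So $Y$ consists of the points $y(r)=(y_0+re)/\Omega$ with $0\le r\le1$.

The machine is the general two-class mixture of two independent bits. The statistic $y(r)$ is matched by class weights proportional to $a+r$ and $b+1-r$, with bit means $\frac{a'+r}{a+r}$ and $\frac{b'+1-r}{b+1-r}$. These means lie in $(0,1)$. Hence $Y$ is interior to $\operatorname{conv}T(S)$, and $f$ is coercive.

Define

$$\bar g(\xi)=\min\{\Omega g(x)-\langle y_0,x\rangle:\langle e,x\rangle=\xi\}.$$

This function is analytic, with $\bar g''>0$ and $\bar f=\bar g-\bar h$. On $[0,1]$, the inverse of $\bar g'$ is the log-odds of the matched model:

$$\xi(r)=\log\frac{(a'+r)^2}{a+r}-\log\frac{(b'+1-r)^2}{b+1-r}.$$

**Proof of Proposition 3.** The derivative $\bar f'(\xi(r))=r-\bar h'(\xi(r))$ is a positive analytic multiple of

$$\Lambda(r)=\log\frac r{1-r}-\xi(r).$$

The stationary points of $\bar f$ correspond to the zeros of $\Lambda$ in $(0,1)$. These are the roots of

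$$r(a+r)(b'+1-r)^2-(1-r)(b+1-r)(a'+r)^2,$$

a nonzero polynomial of degree at most three.

At $a=b=\frac12$ and $a'=b'=\frac16$, we have $\Lambda=\Lambda'=\Lambda''=0$ and $\Lambda'''=9$ at $r=\frac12$. Keep $b'=\frac16$. The derivatives of $\Lambda$ in $a$, $a'$ and $b$ are

$$\frac1{a+r},\qquad-\frac2{a'+r},\qquad-\frac1{b+1-r}.$$

Their poles are distinct. A nontrivial linear combination therefore has a nonzero numerator of degree at most two, and cannot have a triple zero.

The implicit function theorem thus applies to the divided-difference equations $\Lambda[r_1]=\Lambda[r_1,r_2]=\Lambda[r_1,r_2,r_3]=0$. It gives locally unique weights $(a,a',b)$, analytic in $(r_1,r_2,r_3)$ near $(\frac12,\frac12,\frac12)$. For these weights,

$$\Lambda(r)=\Lambda[r_1,r_2,r_3,r]\prod_i(r-r_i),$$

and the first factor is close to $9/6$ for $r$ near $\frac12$. Take $r_i=\bar h'(\xi_i)$ and change variables from $r$ to $\xi$. ∎

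**Proof of Proposition 4.**

*Step 1: reduction to one dimension.* We have $\Omega A(x,y(r))=\bar h(\xi)+\bar h^*(r)-r\xi$. The minimum of $\Omega B(x',y(r))$ over $\langle e,x'\rangle=\xi'$ is $\bar g(\xi')+\bar g^*(r)-r\xi'$.

After division by $\alpha$ and $\beta$, these two functions of $r$ are the conjugates of

$$p\mapsto\int_0^p\bar h'(\xi+\alpha q)\,dq\qquad\text{and}\qquad p\mapsto\int_0^p\bar g'(\xi'+\beta q)\,dq,$$

also when $\alpha$ or $\beta$ is zero. By contraction and Fenchel duality, $\Omega$ times the rate of the pair $(\xi,\xi')$ is $\bar F(\xi,\xi')=\bar I(\xi)+\bar c(\xi,\xi')$, where

$$\bar c(\xi,\xi')=\sup_p\int_0^p\Psi(q)\,dq,\qquad\Psi(q)=\bar g'(\xi'-\beta q)-\bar h'(\xi+\alpha q).\tag{14}$$

Relations (3) and (4) hold for $\bar I$ and $\bar F$.

Near $0$, each $\bar c(\xi,\cdot)$ is finite and upper semicontinuous. For $\beta>0$, it is an infimum over $r$ of continuous functions. For $\beta=0$, it is the first gap evaluated at $r=\bar g'(\xi')\in(0,1)$. By (3), $\bar I$ is finite and continuous near $0$.

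The reduced DC map $\bar D=(\bar g')^{-1}\circ\bar h'$ is increasing, fixes each $\xi_i$, and does not increase $\bar I$. Its orbits tend to $\xi_1$ from the left of $\xi_2$, and to $\xi_3$ from the right. Hence

$$\bar I\ge\bar I(\xi_1)\ \text{ on }(-\infty,\xi_2],\qquad\bar I\ge\bar I(\xi_3)\ \text{ on }[\xi_2,\infty).\tag{15}$$

*Step 2: expansion of the cost.* On $|\xi-\xi_0|\le2\varepsilon$, Proposition 3 gives $\bar f'=O(\varepsilon^3)$, $\bar f''=O(\varepsilon^2)$ and $\bar f'''=O(\varepsilon)$. Put $\sigma=\alpha-\beta$ and $\varphi=\bar f'/\kappa$. Define $W$, up to a constant, by

$$W'=2\bar f'+\sigma\big(\bar f''\varphi-\tfrac13\kappa'\varphi^2\big).$$

Then $W'=O(\varepsilon^3)$ and $W'''=O(\varepsilon)$. We claim that, for $\xi,\xi'\in[\xi_1,\xi_3]$ and $\Delta=\xi'-\xi$,

$$\bar c(\xi,\xi')\ge W(\xi')-W(\xi)-C\varepsilon^7|\Delta|,\tag{16}$$

$$\bar c(\xi,\xi')\le W(\xi')-W(\xi)+C\varepsilon^7|\Delta|\qquad\text{if }\xi=\bar D\xi'.\tag{17}$$

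Fix a large constant $K$. If $|\Delta|>K\varepsilon^3$, taking $p=\Delta/2$ in (14) shows that $\bar c$ is at least a fixed positive multiple of $\Delta^2$. This exceeds $|W(\xi')-W(\xi)|$, so (16) holds.

Now suppose $|\Delta|\le K\varepsilon^3$. Evaluate all coefficients at $(\xi+\xi')/2$, and put $\omega=|\Delta|+|\varphi|=O(\varepsilon^3)$. Since $\alpha+\beta=1$, Taylor expansion gives, for $|q|\le2\omega$,

$$\Psi(q)=(\Delta-q)\big(\kappa+\tfrac12\sigma\kappa'q\big)+\kappa\varphi+\bar f''\big(\tfrac12\Delta-\beta q\big)+O(\varepsilon^4\omega).$$

At $P=\Delta+\varphi$ we have $\Psi(P)=O(\varepsilon^2\omega)$, and $\Psi'$ is close to $-\kappa$ nearby. As $\Psi$ is decreasing, using $p=P$ in (14) loses only $O(\varepsilon^4\omega^2)$. Therefore

$$\begin{aligned}\bar c&=\frac\kappa2P^2+\frac{\sigma\kappa'}2\Big(\frac{\Delta P^2}2-\frac{P^3}3\Big)+\frac{\bar f''}2\big(\Delta P-\beta P^2\big)+O(\varepsilon^4\omega^2)\\&=\Delta W'+\frac\kappa2(\Delta-\varphi)^2+O\big(\varepsilon^2\omega|\Delta-\varphi|+\varepsilon^4\omega^2\big).\end{aligned}$$

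Because $\omega\le2|\Delta|+|\Delta-\varphi|$, the last error is at most $\frac\kappa4(\Delta-\varphi)^2+C\varepsilon^4\Delta^2$ in absolute value. Also, $\Delta W'=W(\xi')-W(\xi)+O(\varepsilon|\Delta|^3)$. This proves (16).

If $\xi=\bar D\xi'$, then $\bar f'(\xi)=\bar h'(\xi')-\bar h'(\xi)$. It follows that $|\Delta|\le K\varepsilon^3$ and $\Delta-\varphi=O(\varepsilon^2|\Delta|)$. The same expansion then gives (17).

*Step 3: the rate inside a well.* Fix $u\in(\xi_1,\xi_2)$. For $\xi\le u\le\xi'$ we have $\Psi(0)\ge\bar f'(u)>0$, so the supremum in (14) may be restricted to $p\ge0$. On this region, $\bar c$ is thus nonincreasing in $\xi$ and nondecreasing in $\xi'$. Together with (15), this shows that the minimum $m$ of $\bar F$ over the region is attained at a pair $(\xi,u)$ with $\xi\in[\xi_1,u]$.

For $u'$ slightly larger than $u$, we have $\bar Du'<u$. Applying (4) with $O=(u,\infty)$ gives $\bar I(u')=\bar F(u',\bar Du')\ge m$. By continuity,

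$$\bar I(u)\ge\bar I(\xi)+\bar c(\xi,u).$$

Moreover $\xi<u$, because $\bar c(u,u)>0$.

By (16), the function $v\mapsto\bar I(v)-W(v)+C\varepsilon^7v$ is therefore no larger at some point of $[\xi_1,u)$ than at $u$. This holds for every $u\in(\xi_1,\xi_2)$, so its leftmost minimizer on each interval $[\xi_1,u]$ is $\xi_1$.

In the other direction, (3) and (17) show that $v\mapsto\bar I(v)-W(v)-C\varepsilon^7v$ is no larger at $u$ than at $\bar Du$. Iterating, it is no larger at $u$ than at $\xi_1$. Letting $u\to\xi_2$ in both comparisons yields

$$\bar I(\xi_2)-\bar I(\xi_1)=W(\xi_2)-W(\xi_1)+O(\varepsilon^8).$$

The mirror argument on $(\xi_2,\xi_3)$ gives the same formula with $\xi_3$ in place of $\xi_1$. Finally, $\bar f'$ vanishes at $\xi_1$ and $\xi_3$, so integration by parts gives

$$\int_{\xi_1}^{\xi_3}\bar f''\varphi\,d\xi=\frac12\int_{\xi_1}^{\xi_3}\kappa'\varphi^2\,d\xi .$$

Subtracting the two formulas for $\bar I$ and substituting this identity proves (6). ∎

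**Proof of Theorem 3.** Choose the speed by $1/n=1/n_h+1/n_g$. Then $\alpha+\beta=1$ and $\alpha\ne\beta$. Fix a small $\xi_0\ne0$, so that $\kappa'(\xi_0)\ne0$. For small $\varepsilon$, the integral term of (6) has a fixed sign and absolute value at least $c_0\varepsilon^7$, with $c_0>0$ independent of $\theta$.

By Proposition 3,

$$\bar f(\xi_3)-\bar f(\xi_1)=\tfrac43Q(\xi_0)\theta\varepsilon^4+O(\varepsilon^5).$$

By the intermediate value theorem, some $\theta=O(\varepsilon)$ gives this difference the absolute value $c_0\varepsilon^7/4$ and the sign opposite to the integral term.

Fix a sufficiently small $\varepsilon$, and perturb $(a,a',b)$ slightly to rational values. The three simple stationary points move continuously, so $(\xi_0,\varepsilon,\theta)$ change only slightly. We obtain a finite training set for which, by (6), $\bar I(\xi_3)-\bar I(\xi_1)$ and $\bar f(\xi_3)-\bar f(\xi_1)$ are nonzero and of opposite signs, for every subsequential rate $I$.

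Suppose $\bar f(\xi_3)<\bar f(\xi_1)$; the other case is symmetric. Then $\bar I(\xi_3)>0$. By (15), the nonempty compact set $\{I=0\}$ lies in the half-space $\{\xi<\xi_2\}$. This half-space contains exactly one stationary point $x^\circ$ of $f$. That point is the unique minimizer of $f$ on the half-space, and $f(x^\circ)>f_*$.

By (3), each point of $\{I=0\}$ is the image under $D$ of a point of $\{I=0\}$. Strict descent then shows that a maximizer of $f$ on this set is stationary. Hence $\{I=0\}=\{x^\circ\}$. This holds for every subsequential rate, so $\pi_n$ converges weakly to the point mass at $x^\circ$. ∎
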